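# The price of ranks under differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without privacy, a suitable rank test is asymptotically as powerful as the best parametric two-sample test. We ask whether this remains true when both tests must be differentially private. It remains true for every regular family if and only if the groups are balanced. Suppose the group sizes are confidential and the smaller group holds a fraction $\lambda$ of the data. The worst-case efficiency of the best private rank test, over all regular scale families and all privacy budgets, is then exactly $\{\lambda^2+(1-\lambda)^2\}/(1-\lambda)$. Its minimum is $2\sqrt2-2\approx0.828$. With public group sizes the sharp constant is about $0.863$. The lower bounds come from a construction that turns an arbitrary private test into a private rank test with finite-sample type I error control. We also find the exact power envelopes under strong privacy. In that regime, with balanced normal samples, every rank-transformed percentile-modified Siegel–Tukey test needs at least 2.9 times as much data as the best rank test.

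*Key words and phrases:* Asymptotic relative efficiency, differential privacy, distribution-free tests, rank tests, scale testing.

## 1 Introduction

A classical argument for rank tests is that their validity is asymptotically free. In a regular location or scale family, some rank test matches the best parametric test (Hájek, 1962; Hájek and Šidák, 1967). Rank tests have also proved useful under differential privacy (Dwork et al., 2006). Couch et al. (2019) found in simulations that private rank tests beat the available private parametric tests, even on normal data. Levine and Ramsay (2025) introduced the rank-transformed percentile-modified Siegel–Tukey (RPST) tests, whose power under privacy depends strongly on the scores given to the ranks.

Levine and Ramsay ask for the best rank transformation. We ask what is lost by using ranks at all: *how much more data does the best private rank test need than the best private test that knows the parametric family?* The answer is none for balanced groups and at most a factor $(1+\sqrt2)/2$ in general. This factor is sharp.

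To our knowledge, this comparison has not been made before. Canonne et al. (2019) determine the sample complexity of private simple testing up to constant factors. Kim (2026) and Lee, Kim and Park (2026) give private two-sample separation rates, also up to constants. Chen, Pasupathy and Awan (2026) attain efficiency one in parametric problems where the privacy noise is asymptotically negligible. Awan and Wang (2025) and Kim and Schrab (2023) construct private distribution-free tests with finite-sample validity. Our question requires exact constants when the noise is not negligible. In that case the most powerful private test is generally not known explicitly, so we simulate an arbitrary competing test from the ranks.

We make four contributions. (i) We determine the worst-case efficiency of private rank tests for each allocation $\lambda$ (Theorem 3.2). The loss is unavoidable for all distribution-free tests. (ii) We introduce guarded rank tests and show that they reproduce the local power function of any private parametric test (Theorem 3.1). (iii) We compute the exact power envelopes of parametric, rank and RPST tests under strong privacy (Theorem 3.3 and Proposition 3.4). (iv) We find the sharp constant when the group sizes are public (Theorem 5.1).

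## 2 Preliminaries

### 2.1 Problem of study

Let $F_\theta(x)=F_0(e^{-\theta}x)$ for $\theta\in\mathbb R$. We observe $n_1$ independent draws from $F_{\theta_1}$ (group 1) and $n_2=n-n_1$ from $F_{\theta_2}$ (group 2), and we test $\theta_1=\theta_2$. Write $E_{n_1}^{\theta_1,\theta_2}$ for expectation, and call $n_1$ the *split*. Fix a level $\alpha\in(0,1)$ and an allocation $\lambda\in(0,1/2]$. Put $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. Unlabelled integrals are over $[0,1]$.

**Condition 1.** The law $F_0$ has a density that is positive almost everywhere on its support, which is $\mathbb R$ or $[0,\infty)$. For $X\sim F_\theta$, the density $p_\theta$ of $F_0(X)$ satisfies $\sqrt{p_\theta}=1+\theta h/2+o(\theta)$ in $L^2[0,1]$, with $h\ne0$.

This is differentiability in quadratic mean, and $h$ is the classical optimal score function. Location families are covered by exponentiating the data. The condition implies, for some $c_0>0$,
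$$\int h=0,\qquad \|p_\theta-1-\theta h\|_1=o(\theta),\qquad \|F_\theta-F_0\|_\infty\ge c_0\min(|\theta|,1).\tag{2.1}$$

### 2.2 Differential privacy

A database consists of $n$ records, each a value with a group label. Two databases are adjacent if they differ in one record. As in Levine and Ramsay (2025), the label may change, so the group sizes are confidential. The global sensitivity $\mathrm{GS}(T)$ is the largest change of $T$ between adjacent databases.

We identify a test with its rejection probability $\phi$. It is *$\epsilon$-private* if $\phi(x)\le e^\epsilon\phi(x')$ and $1-\phi(x)\le e^\epsilon\{1-\phi(x')\}$ for all adjacent $x,x'$. Let $L$ be the standard Laplace distribution function. By the Laplace mechanism, $L(T)$ is $\epsilon$-private whenever $\mathrm{GS}(T)\le\epsilon$. Averaging tests, or multiplying a test by a constant in $[0,1]$, preserves privacy.

Our efficiency theorems allow any sequence of budgets. The main case is the one in which the privacy noise is at least comparable to the sampling error.

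**Condition 2.** The budget $\epsilon=\epsilon_n$ satisfies $n\epsilon\to\infty$ and $\epsilon\sqrt n\to c\in[0,\infty)$.

### 2.3 Rank tests

Sort $N$ records by value, breaking ties by label. Let $w_i=1$ if the $i$th record is in group 1, and $w_i=0$ otherwise. A *rank test* depends only on the word $w$. Passing to an adjacent database deletes one letter and inserts one letter. With $N_1=\sum w_i$ and $\bar w=N_1/N$, define
$$U(g)=\sum_{i=1}^N(w_i-\bar w)\,g(i/N),\qquad W_k=\sum_{i\le k}(w_i-\bar w),\qquad \|W\|=\max_k|W_k|.$$
Thus $U(g)$ is a linear rank statistic, and $\|W\|$ is a multiple of the Kolmogorov–Smirnov statistic.

The RPST statistic $U_1$ is the linear rank statistic on $n$ records with the following scores. The $Q$ central observations receive 0. The others receive $\psi(n-Q),\dots,\psi(1)$, alternating between the two ends and moving inward, where $\psi$ is increasing and $\psi(0)=0$. The test adds Laplace noise of scale $\mathrm{GS}^*/\epsilon_U$, where $\epsilon_U\le\epsilon$ and
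$$\mathrm{GS}^*=\max\Big\{\psi(n-Q),\ \psi(n-Q)+\psi(n-Q-1)-\tfrac1n\textstyle\sum_{i\le n-Q}\psi(i)\Big\}.$$
The remaining budget is spent on the group sizes.

### 2.4 Efficiency with unknown group sizes

Consider three classes of $\epsilon$-private tests on $n$ records. Each must have level $\alpha$ at *every* split.

- *Parametric tests* have level $\alpha$ whenever both groups follow the same $F_\theta$.
- *Distribution-free tests* have level $\alpha$ whenever both groups follow the same continuous law.
- *Rank tests* are the distribution-free tests that depend only on $w$.

Let $\beta^P_n(\theta,\epsilon)\ge\beta^D_n(\theta,\epsilon)\ge\beta^R_n(\theta,\epsilon)$ be the suprema of $E^{\theta,0}_{\lfloor\lambda n\rfloor}\phi$ over these classes.

**Definition 2.1.** Rank tests *attain efficiency $\kappa$* at $(F_0,\alpha,\lambda)$ if, for all sequences $\theta_n\to0$ and $\epsilon_n>0$,
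$$\liminf_{n\to\infty}\big\{\beta^R_{\lceil n/\kappa\rceil}(\theta_n,\epsilon_n)-\beta^P_n(\theta_n,\epsilon_n)\big\}\ge0 .$$
The definition for distribution-free tests uses $\beta^D$ in place of $\beta^R$.

## 3 Guarded rank tests

### 3.1 Definition

Moving one record shifts the ranks of many others. This inflates the global sensitivity of $U(g)$, but the shifts nearly cancel when $\|W\|=o(N)$. We therefore use a statistic only on such words and let $\|W\|$ take over elsewhere. This is an explicit form of the Lipschitz extension idea of Blocki et al. (2013) and Kasiviswanathan et al. (2013).

**Definition 3.1.** Let $T$ be a function of $w$ and possibly of independent randomness $\xi$. Fix a tolerance $\zeta_N\to0$ with $\zeta_N\ge1/N$. Put
$$A=\sqrt{N\epsilon},\qquad G_1=\tfrac\epsilon2\|W\|,\qquad G_2=\epsilon\,(|N_1-\lambda N|-\zeta_NN)_+,$$
$$T^\circ=\max\big[-A,\ \min\{\max(T,\,G_1-A),\ A-G_2\}\big].$$
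The *guarded rank test* based on $T$ is $\chi=r_N\,E_\xi L(T^\circ/s_N)$. Here $s_N=\max\{1,\sup_\xi\mathrm{GS}(T^\circ)/\epsilon\}$, and $r_N$ is the largest number in $[0,1]$ that gives level $\alpha$ at every split.

Under any continuous null law, $w$ is uniform given the split. Hence $r_N$ and $s_N$ are constants, and $\chi$ is $\epsilon$-private and distribution-free for every $N$. In our applications both constants tend to one.

We now choose $T$ to imitate a given parametric test $\phi\not\equiv0$ on $n$ records, using the ranks of $N=\lceil n/\kappa\rceil$ records.

First we make $\phi$ a function of a table. Let $\omega_k(u)=\binom Kk u^k(1-u)^{K-k}$ for $0\le k\le K$. Then $\omega(u)$ is a probability vector, and $\pi=\int\omega$ is uniform. Given a $2\times(K+1)$ table $m$ of counts with total $n$, generate $m_{jk}$ records in group $j$ by applying $F_0^{-1}$ to independent draws from the density $\omega_k/\pi_k$. Let $\bar\phi(m)$ be the resulting expected value of $\phi$. We show in Appendix A.3 that $L^{-1}\circ\bar\phi$ has an extension $\Lambda$ to all real tables that is $(\epsilon+\epsilon^2)$-Lipschitz for $\frac12\|\cdot\|_1$.

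Next we build a table from the ranks. For $t\in[1-\lambda,1]$, set
$$a=\frac t{1-\lambda},\quad b=\frac{1-t}\lambda,\quad V(t)=(1-\lambda)a^2+\lambda b^2,\quad C(t)=(1-\lambda)(a+b).\tag{3.1}$$
Note that $0\le b\le1\le a$. Define
$$Y=\frac nN\begin{pmatrix}N_1\pi+a\,U(\omega)\\ (N-N_1)\pi-b\,U(\omega)\end{pmatrix}+\sqrt n\,\xi,\qquad T=\Lambda(Y).\tag{3.2}$$
The vector $\xi$ is centred Gaussian with covariance
$$\Xi=\begin{pmatrix}\lambda&0\\0&1-\lambda\end{pmatrix}\otimes\Sigma-\kappa\lambda(1-\lambda)\begin{pmatrix}a^2&-ab\\-ab&b^2\end{pmatrix}\otimes\Sigma_0,$$
where $\Sigma=\operatorname{diag}\pi-\pi\pi^\top$ and $\Sigma_0=\int\omega\omega^\top-\pi\pi^\top$.

The construction needs three inequalities:
$$\kappa V(t)\le1,\qquad \kappa C(t)\le1,\qquad \kappa a\le1.\tag{3.3}$$
The first makes $\Xi$ a covariance matrix. The second controls a change of value, and the third a change of label. All three hold for
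$$\kappa=e(\lambda):=\frac{\lambda^2+(1-\lambda)^2}{1-\lambda},\qquad t=\frac{(1-\lambda)^2}{\lambda^2+(1-\lambda)^2}.\tag{3.4}$$
Indeed, this choice gives $a=C(t)=1/e(\lambda)$ and $V(t)\le a\{(1-\lambda)a+\lambda b\}=a$.

### 3.2 Theory

Proofs for this section are in Appendix A. The first result says that one rank test reproduces the local power function of $\phi$, without knowing the effect size or the exact split.

**Theorem 3.1.** Assume Conditions 1 and 2, take $\kappa,t$ from (3.4), and let $N=\lceil n/\kappa\rceil$. Let $\phi_n\not\equiv0$ be $\epsilon$-private parametric tests of level $\alpha$, and let $M,\eta>0$. For every sufficiently large fixed $K$, the guarded rank tests $\chi_N$ based on (3.2) satisfy
$$\limsup_{n\to\infty}\ \sup_{|\theta|\le M/(n\epsilon)}\ \sup_{|N_1/N-\lambda|\le\zeta_N}\Big|E^{\theta,0}_{N_1}\chi_N-E^{t\theta,\,-(1-t)\theta}_{\lfloor nN_1/N\rfloor}\phi_n\Big|\le\eta .$$

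Both expectations concern the same scale ratio $e^\theta$. This leads to our main result.

**Theorem 3.2.** Fix $\alpha\in(0,1)$ and $\lambda\in(0,1/2]$.

1. Rank tests attain efficiency $e(\lambda)$ at every $F_0$ satisfying Condition 1.
2. For each $\kappa>e(\lambda)$, there is a symmetric unimodal $F_0$ satisfying Condition 1 at which distribution-free tests do not attain efficiency $\kappa$.

Since $e(\lambda)=2(1-\lambda)+(1-\lambda)^{-1}-2$, its minimum is $2\sqrt2-2$, reached at $\lambda=1-1/\sqrt2$. Also $e(\lambda)=1$ only for $\lambda=1/2$.

The second part follows from exact formulas under strong privacy. Define
$$\Gamma(p)=\max\Big\{\int gh:\ 0\le g\le1,\ \int g=p\Big\},$$
$$\gamma_P=\max_{0\le p\le1}\min\{\lambda\Gamma(p),\,(1-\lambda)\Gamma(1-p)\},\qquad \gamma_R=\lambda\max_{\lambda\le p\le1-\lambda}\Gamma(p).$$

**Theorem 3.3.** Assume Conditions 1 and 2 with $c=0$, and let $n\epsilon\theta_n\to\tau\in(0,\infty)$. Then
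$$\beta_n^P\to L\big(L^{-1}(\alpha)+\tau\gamma_P\big),\qquad \beta_n^D,\ \beta_n^R\to L\big(L^{-1}(\alpha)+\tau\gamma_R\big).$$

Because $\tau$ is proportional to the sample size, $\gamma_R/\gamma_P$ is the relative efficiency in this regime.

The proof explains the loss. Suppose a test scores the two groups by functions $g_1,g_2$ with values in $[0,1]$ and equal means. Parametric validity only requires $\lambda g_1+(1-\lambda)g_2$ to be orthogonal to $h$. Distribution-free validity requires it to be constant. The scores of the larger group then span only a fraction $\lambda/(1-\lambda)$ of the range that privacy allows.

**Proposition 3.4.** In the setting of Theorem 3.3, suppose $h(u)$ is a nondecreasing function of $|2u-1|$. Let
$$\gamma_S=\lambda(1-\lambda)\max_{0\le p\le1}\frac{\Gamma(p)}{2-p}.$$
For any sequences $\psi_n$, $Q_n$ and $\epsilon_U\le\epsilon$, a level $\alpha$ test based on the RPST outputs has limiting power at most $L(L^{-1}(\alpha)+\tau\gamma_S)$. A one-sided test attains this power, at asymptotic level $\alpha$, with $\epsilon_U=\epsilon$, $\psi=\tan^{-1}$ and $Q/n\to1-p$ for a maximizing $p$.

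**Remark 3.5.** Allowing $(\epsilon,\delta)$-privacy with $\delta=o(\epsilon)$ changes each envelope by $o(1)$. If $\phi$ is $(\epsilon,\delta)$-private and $k=\delta/(e^\epsilon-1)$, then $(\phi+k)/(1+2k)$ is $\epsilon$-private and lies within $k$ of $\phi$. Multiplying it by $\alpha/(\alpha+k)$ restores the level.

## 4 Numerical comparison

For normal data, $h(u)=\Phi^{-1}(u)^2-1$ and $\Gamma(p)=2z\Phi'(z)$ with $z=\Phi^{-1}(1-p/2)$. Table 1 evaluates the formulas above. Its entries are limits, not simulation estimates.

**Table 1.** Efficiency relative to the best private parametric test, for normal data under strong privacy.

| $\lambda$ | 0.5 | 0.45 | 0.4 | 0.3 | 0.1 |
|---|---|---|---|---|---|
| Best rank test, $\gamma_R/\gamma_P$ | 1 | 0.976 | 0.977 | 1 | 1 |
| Best RPST test, $\gamma_S/\gamma_P$ | 0.344 | 0.349 | 0.366 | 0.426 | 0.548 |

Ranks lose efficiency even for normal data, but only slightly. Most of the RPST loss comes from calibrating the noise to the worst-case word, and the guard removes this part.

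The best RPST test in this regime uses $\psi=\tan^{-1}$ with $Q/n\approx0.60$. This agrees with the simulations of Levine and Ramsay, which favour $\tan^{-1}$ with $Q/n\in\{0.5,0.75\}$ at small budgets. For balanced groups, the optimal guarded tests use smoothed indicators of the two outer quartiles.

## 5 Extensions to public group sizes

The loss is not caused solely by hiding the labels. Suppose now that the split $\lfloor\lambda n\rfloor$ is public. Adjacent databases then differ in one value, and the level is required only at that split. Define the envelopes and efficiency as before. The last inequality in (3.3) is no longer needed, so we set
$$\rho(\lambda)=\min_{1-\lambda\le t\le1}\max\{V(t),C(t)\}.$$

**Theorem 5.1.** Suppose the group sizes are public.

1. Rank tests attain efficiency $1/\rho(\lambda)$ for every $\alpha$ and every $F_0$ satisfying Condition 1.
2. Let $\lambda<1/2$, $\kappa>1/\rho(\lambda)$ and $\eta_0>0$. There are a symmetric $F_0$ satisfying Condition 1, a level $\alpha$, and sequences $\theta_n,\epsilon_n$ of order $n^{-1/2}$ such that
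$$\liminf\beta^P_n\ge1-\eta_0,\qquad \limsup\beta^D_{\lceil n/\kappa\rceil}\le\eta_0 .$$
3. We have $\rho(\lambda)=1$ if and only if $\lambda=1/2$. If $r\approx2.604$ is the positive root of $r^3+r^2-9r-1$, then
$$\min_\lambda\frac1{\rho(\lambda)}=\frac{16r}{16r+(r-1)^4}\approx0.863 .$$

The proof is in Appendix B. Here sharpness is over families and levels jointly, whereas in Theorem 3.2 it holds at each level.

## 6 Conclusion

The classical efficiency of rank tests survives privacy for balanced groups. For unbalanced groups it can fail, and we have determined the largest possible loss. The test in Theorem 3.1 need not be computationally efficient, although the statistics that approach the rank envelope in Theorem 3.3 are simple guarded linear rank statistics. Finite-sample power, and the sharp constants for three or more groups, remain open.

## Appendix A. Proofs

Throughout, $Z$ is standard normal and $\Pi g=\sum_k\pi_k^{-1}(\int g\omega_k)\,\omega_k$. Facts (C1)–(C4) are listed in Appendix C.

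### A.1 A structural lemma

The first lemma is a version of the quantile description of private tests (Awan and Vadhan, 2023), combined with the coupling method (Acharya, Sun and Zhang, 2018). Let $d(x,x')$ be the number of records in which $x$ and $x'$ differ.

**Lemma A.1.** Let $\phi$ be $\epsilon$-private.

(a) $|\phi(x)-\phi(x')|\le\epsilon\,d(x,x')$.

(b) Unless $\phi\equiv0$ or $\phi\equiv1$, it takes values in $(0,1)$ and $\mathrm{GS}(L^{-1}\circ\phi)\le\epsilon+\epsilon^2$.

(c) Suppose $\epsilon\to0$, the random databases $X,X'$ satisfy $\epsilon\,d(X,X')\le\gamma+o_P(1)$, and $E\phi(X)\le\alpha$. Then $\limsup E\phi(X')\le L(L^{-1}(\alpha)+\gamma)$.

*Proof.* Part (a) follows from $1-e^{-\epsilon}\le\epsilon$.

For (b), a value 0 or 1 propagates to all databases. The sensitivity bound is immediate if two adjacent values lie on the same side of $1/2$. Otherwise write them as $e^{-x}/2$ and $1-e^{-y}/2$ with $x,y\ge0$. Privacy gives $y\le\epsilon$ and $x+\log(2-e^{-y})\le\epsilon$. The derivative of $\log(2-e^{-y})$ is $1/(2e^y-1)\ge e^{-2y}\ge1-2y$. Hence $\log(2-e^{-y})\ge y-y^2$, and $x+y\le\epsilon+\epsilon^2$.

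For (c), part (b) gives $E\phi(X')\le E\,L(L^{-1}\phi(X)+\gamma)+o(1)$. The map $p\mapsto L(L^{-1}(p)+\gamma)$ is increasing. It is also concave, because $L'(x+\gamma)/L'(x)$ is nonincreasing. Jensen's inequality finishes the proof. ∎

### A.2 Rank statistics and the guard

**Lemma A.2.** Let $g$ be a fixed $C^2$ function, possibly vector valued. Obtain $w'$ from $w$ by deleting the letter $y$ at position $i$ and inserting $y'$ at position $j$. Then, uniformly in $w$ and the edit, $U(g)$ changes by
$$(y'-\bar w)\Big\{g(j/N)-\int g\Big\}-(y-\bar w)\Big\{g(i/N)-\int g\Big\}+O\Big(\frac{1+\|W\|}N\Big).$$

*Proof.* Put $g_k=g(k/N)-N^{-1}\sum_lg(l/N)$. Since $\sum g_k=0$, the two statistics equal $\sum(w_k-\bar w)g_k$ and $\sum(w'_k-\bar w)g_k$, with the same $\bar w$. For $i\le j$ their difference is
$$(y'-\bar w)g_j-(y-\bar w)g_i+\sum_{k=i+1}^j(w_k-\bar w)(g_{k-1}-g_k).$$
Summation by parts bounds the last sum by $\|W\|(2\|g'\|_\infty+\|g''\|_\infty)/N$. Also $g_k=g(k/N)-\int g+O(1/N)$. The case $i>j$ is symmetric. ∎

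**Lemma A.3.** Let the groups follow $F_\theta$ and $F_0$. Suppose $N\epsilon\to\infty$, $\epsilon\sqrt N\to c'<\infty$, $N\epsilon\theta\to\tau'\in\mathbb R$ and $N_1/N\to\lambda$. Then, for a Brownian bridge $B$ and in the uniform norm,
$$\epsilon W_{\lfloor Nu\rfloor}\rightsquigarrow\lambda_1\lambda_2\tau'\int_0^uh+c'\sqrt{\lambda_1\lambda_2}\,B(u).$$
For $g\in C^1$, the statistic $\epsilon U(g)$ is asymptotically normal with mean $\lambda_1\lambda_2\tau'\int gh$ and covariance $c'^2\lambda_1\lambda_2\operatorname{Cov}(g)$, the covariance being taken under the uniform law.

*Proof.* Transform the data by $F_0$. Let $\hat F_1,\hat F_2$ be the empirical distribution functions and $u_{(k)}$ the pooled order statistics. Then
$$W_k=\frac{N_1(N-N_1)}N(\hat F_1-\hat F_2)(u_{(k)}).\tag{A.1}$$
Apply Donsker's theorem, (2.1), and $\max_k|u_{(k)}-k/N|\to0$ in probability. The second claim follows by summation by parts. ∎

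Call an adjacent pair of words *central* if both words have $G_1,G_2\le2A+\epsilon$. Under Condition 2, $\|W\|/N\to0$ and $\bar w\to\lambda$ uniformly over central pairs.

**Lemma A.4.** Let $N\epsilon\to\infty$ and $\epsilon\sqrt N=O(1)$. Suppose that

(i) $|T(w)-T(w')|\le\epsilon(1+o(1))$, uniformly over central pairs and $\xi$;

(ii) $\limsup E\,L(T)\le\alpha$ under the null, whenever $N_1/N\to\lambda$.

Then the guarded test satisfies $E^{\theta,0}_{N_1}\{\chi-L(T)\}\to0$ whenever $|N_1/N-\lambda|\le\zeta_N$ and $N\epsilon\theta=O(1)$.

*Proof.* An edit changes each prefix sum of $w$ by at most one. So $G_1$ and $G_2$ have sensitivity at most $\epsilon$. In a noncentral pair, therefore, both words have $G_1\ge2A$ or both have $G_2\ge2A$. In either case $T^\circ=\max(-A,A-G_2)$ on both words, and it changes by at most $\epsilon$. On central pairs, (i) applies, and maxima and minima preserve its bound. Hence $s_N\to1$.

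Take any sequence of splits under the null. Where $G_2\ge2A$, we have $T^\circ=-A\to-\infty$. Along the remaining splits, $N_1/N\to\lambda$ and $T^\circ\le\max(T,G_1-A)$, with $G_1=O_P(1)$ by Lemma A.3. Thus (ii) gives $r_N\to1$.

Under the stated alternatives, $G_2=0$ and $G_1=O_P(1)$. When $G_1\le A/2$, the statistics $T$ and $T^\circ$ agree after truncation to $[-A/2,A/2]$. Hence $L(T^\circ/s_N)-L(T)\to0$ in probability. ∎

### A.3 Proof of Theorem 3.1

We use (3.4) only through (3.3).

*The construction is well defined.* Two count tables at $\frac12\ell_1$ distance one generate databases that can be coupled to be adjacent. Tables at distance $d$ are joined by $d$ such steps. Lemma A.1(b) and (C1) therefore give the extension $\Lambda$.

Next, $\Sigma-\Sigma_0=\int(\operatorname{diag}\omega-\omega\omega^\top)\succeq0$. By Cauchy–Schwarz,
$$\lambda_1\lambda_2(ay_1-by_2)^2\le V(t)(\lambda_1y_1^2+\lambda_2y_2^2)\quad\text{for all real }y_1,y_2.$$
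So $\kappa V(t)\le1$ implies $\Xi\succeq0$.

*Sensitivity.* Consider a central pair, and put $v=\omega(i/N)$ and $v'=\omega(j/N)$ in Lemma A.2. If $y=y'$, then $Y$ changes by
$$\kappa(y-\lambda)\big(a(v'-v),\,-b(v'-v)\big)+o(1).$$
Its $\frac12\ell_1$ norm is at most $\kappa C(t)+o(1)$.

If $y=0$ and $y'=1$, put $z=(1-\lambda)v'+\lambda v$, which is a probability vector. Including the change in $N_1$, the table changes by
$$\kappa\big(az-(a-1)\pi,\ -bz-(1-b)\pi\big)+o(1).$$
Since $0\le b\le1\le a$, its $\frac12\ell_1$ norm is at most $\kappa a+o(1)$. The reverse label change is symmetric. By (3.3), condition (i) of Lemma A.4 holds.

*Distribution.* Take any sequences with $N_1/N\to\lambda$ and $n\epsilon\theta\to\tau\in[-M,M]$. Put $n_1=\lfloor nN_1/N\rfloor$ and $n_2=n-n_1$. Draw a database with these group sizes and parameters $(t\theta,-(1-t)\theta)$. Assign each value $x$ to cell $k$ with probability $\omega_k(F_0(x))$, and let $m$ be the resulting table.

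Write $m_0=(n_1\pi,n_2\pi)$ and $\mu=\int\omega h$. The multinomial central limit theorem and (2.1) give
$$\epsilon(m-m_0)\rightsquigarrow\mathcal N\Big(\tau\big(\lambda_1t\mu,\,-\lambda_2(1-t)\mu\big),\ c^2\operatorname{diag}(\lambda_1,\lambda_2)\otimes\Sigma\Big).$$
For the ranked sample, Lemma A.3 gives
$$\epsilon\tfrac nNU(\omega)\rightsquigarrow\mathcal N\big(\lambda_1\lambda_2\tau\mu,\ c^2\kappa\lambda_1\lambda_2\Sigma_0\big).$$
By the definitions of $a$, $b$ and $\Xi$, the vector $\epsilon(Y-m_0)$ has the same limit as $\epsilon(m-m_0)$. The functions $z\mapsto L(\Lambda(m_0+z/\epsilon))$ are uniformly bounded and uniformly Lipschitz. So (C3) yields
$$E\,L(T)-E\bar\phi(m)\to0 .$$

Finally, $E\bar\phi(m)$ is the rejection probability of $\phi_n$ when each group's density $p_s$ is replaced by $\Pi p_s$. At $\theta=0$ nothing changes, since $\Pi1=1$. This proves condition (ii) of Lemma A.4. In general, $\|\Pi p_s-p_s\|_1=|s|\,\|\Pi h-h\|_1+o(s)$. Coupling record by record and using Lemma A.1(a), the replacement changes the rejection probability by at most $M\|\Pi h-h\|_1+o(1)$. By (C2), $M\|\Pi h-h\|_1\le\eta$ for large $K$.

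Lemma A.4 now proves the claim along these sequences. Passing to subsequences gives the uniform statement. ∎

### A.4 Parametric tests

**Lemma A.5.** Assume Conditions 1 and 2, and let $n\epsilon\theta_n\to\tau\in(0,\infty)$. Let $g_1,g_2:[0,1]\to[0,1]$ satisfy
$$\int g_1=\int g_2=p,\qquad \lambda_1\int g_1h=-\lambda_2\int g_2h>0 .$$
Put $\sigma^2=c^2\sum_j\lambda_j\operatorname{Var}(g_j)$ and $\Delta=\tau\lambda\int g_1h$. If $E\,L(\sigma Z-z)\le\alpha$, then $\liminf\beta_n^P\ge E\,L(\sigma Z+\Delta-z)$. The tests can be taken scale invariant.

*Proof.* We may assume that the $g_j$ are polynomials. Indeed, replace them by $\Pi g_j$ and shrink one of them toward $p$ to restore the second equality. As $K\to\infty$, this changes $\sigma$, $\Delta$ and the required $z$ by $o(1)$.

For a database $x$ with values $x_i$ and labels $j_i$, define
$$T(x)=\epsilon\sum_i\{g_{j_i}(F_0(x_i))-p\}-z,$$
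$$H(x)=\epsilon\max_j\sup_y\big|\#\{i:j_i=j,\ x_i\le y\}-n\lambda_jF_0(y)\big|.$$
Both have sensitivity at most $\epsilon$. For fixed $A_0$, so does the scale-invariant statistic
$$S(x)=\sup_{s\in\mathbb R}\ \min\{T(e^{-s}x),\ A_0-H(e^{-s}x)\}.$$
By invariance, the size of $L(S)$ need only be checked at $(0,0)$. Since $H\ge\epsilon|n_1-\lambda n|$, we have $S\to-\infty$ along splits with $\epsilon|n_1-\lambda n|\to\infty$.

Suppose then that $\epsilon|n_1-\lambda n|=O(1)$, with parameters $(0,0)$ or $(\theta_n,0)$. Then $H(x)=O_P(1)$, and (2.1) gives
$$H(e^{-s}x)\ge c_0\lambda n\epsilon\min(|s|,1)-H(x).$$
The values $|s|>M/(n\epsilon)$ therefore contribute at most $A_0-c_0\lambda M+H(x)$ to the supremum, for large $n$.

On $|s|\le M/(n\epsilon)$, we claim that $T(e^{-s}x)-T(x)=o_P(1)$ uniformly. Its mean is $-n\epsilon s\sum_j\lambda_j\int g_jh+o(1)=o(1)$. After integration by parts, its centred part is bounded by a constant times $\epsilon\sqrt n$ times the moduli of continuity of two uniform empirical processes, at a lag tending to zero. This proves the claim.

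Letting $M\to\infty$, we obtain
$$L(\min\{T,A_0-H\})\le L(S)\le L(T)+o_P(1).$$
By the central limit theorem, $T$ converges in law to $\sigma Z-z$ under the null and to $\sigma Z+\Delta-z$ under the alternative. So multiplying $L(S)$ by a constant tending to one gives level $\alpha$ at all splits. Letting $A_0\to\infty$ after $n\to\infty$ gives the power bound. ∎

### A.5 The envelopes under strong privacy

*Proof of Theorem 3.3.* We begin with the upper bounds. Replacing a fixed split by independent labels with the same proportion changes $O_P(\sqrt n)=o_P(1/\epsilon)$ records. The alternative then has labelled density $(\lambda_1p_\theta,\lambda_2)$.

Compare it with a null having proportion $\lambda+\theta s$ and common density $1+\theta k+o(\theta)$. For parametric tests, $k$ may be any multiple of $h$. For distribution-free tests, it may be any bounded function with integral zero. In $L^1$, the two labelled densities differ by $\theta(z-v)+o(\theta)$, where
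$$z=(\lambda h,0),\qquad v=(s+\lambda_1k,\ -s+\lambda_2k).$$
A maximal coupling of the records gives $\epsilon d\le\frac\tau2\|z-v\|_1+o_P(1)$. By Lemma A.1(c), it suffices to compute $\frac12\inf_v\|z-v\|_1$.

In each case the admissible $v$ form a linear space. By Hahn–Banach duality, the required quantity is the maximum of $\lambda\int g_1h$ over pairs $(g_1,g_2)$ that annihilate this space and satisfy $|g_j|\le1/2$. Since $z$ and every $v$ have total mass zero, we may instead require $0\le g_j\le1$. Annihilating $(1,-1)$ means that $\int g_1=\int g_2=p$ for some $p$.

In the parametric case, the remaining constraint is $\sum_j\lambda_j\int g_jh=0$. For fixed $p$, each $\int g_jh$ ranges over $[-\Gamma(1-p),\Gamma(p)]$. The maximum is therefore $\gamma_P$.

In the distribution-free case, the constraint is $\lambda_1g_1+\lambda_2g_2=p$ almost everywhere. There are three ranges of $p$.

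- If $\lambda\le p\le1-\lambda$, every $g_1$ with mean $p$ is feasible, and the largest value of $\int g_1h$ is $\Gamma(p)$.
- If $p<\lambda$, then $g_1=(p/\lambda)g$ with $0\le g\le1$ and $\int g=\lambda$. So $\int g_1h\le\Gamma(\lambda)$.
- If $p>1-\lambda$, the same argument applied to $1-g_1$ gives $\int g_1h\le\Gamma(1-\lambda)$.

The maximum is therefore $\gamma_R$.

Lemma A.5, with $\sigma=0$, shows that the parametric bound is attained. For rank tests, take $g$ attaining $\gamma_R$, with mean $p\in[\lambda,1-\lambda]$, and set
$$T=\frac{\epsilon\,U(\Pi g)}{1-\lambda}+L^{-1}(\alpha).$$
For $y\in\{0,1\}$, all values of $(y-\lambda)(\Pi g-p)$ lie in $[-(1-\lambda)p,\,(1-\lambda)(1-p)]$, an interval of length $1-\lambda$. Lemma A.2 thus gives condition (i) of Lemma A.4. By Lemma A.3, $T$ tends in probability to $L^{-1}(\alpha)$ under the null and to $L^{-1}(\alpha)+\tau\lambda\int h\,\Pi g$ under the alternative. Apply Lemma A.4 and let $K\to\infty$. ∎

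*Proof of Proposition 3.4.* Let $m=\psi(n-Q)$ and $m'=\psi(n-Q-1)$. Lowering the largest score to $m'$ changes $\epsilon U_1/\mathrm{GS}^*$ by at most $\epsilon\to0$. If $m'=0$, nothing remains and the limiting power is at most $\alpha$.

Otherwise, divide the lowered scores by $m'$ to obtain a step function $g_n:[0,1]\to[0,1]$. It has total variation at most two and some mean $p_n$. Then
$$\mathrm{GS}^*\ge m+m'-p_nm'-(m-m')/n\ge m'(2-p_n).$$
The uniform convergence in Lemma A.3 and summation by parts give
$$\frac{\epsilon U_1}{\mathrm{GS}^*}=\frac{m'}{\mathrm{GS}^*}\,\lambda_1\lambda_2\tau\int g_nh+o_P(1).$$
The symmetrization of $g_n$ about $1/2$ is within $O(1/n)$ in $L^1$ of a bounded nondecreasing function of $|2u-1|$. By Chebyshev's association inequality, $-o(1)\le\int g_nh\le\Gamma(p_n)$.

The normalized output is therefore within $o(1)$ in total variation of a standard Laplace variable under the null. Under the alternative, it is within $o(1)$ of a shift of that variable by an amount in $[0,\tau\gamma_S]$. The noisy group size is independent of it and has the same law in both cases. The Neyman–Pearson lemma gives the bound.

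For the stated choice of $\psi$ and $Q$, we have $g_n\to\mathbf 1\{|2u-1|>1-p\}$ almost everywhere and $m'/\mathrm{GS}^*\to1/(2-p)$. This gives equality. ∎

### A.6 Proof of Theorem 3.2

*Part 1.* Let $\kappa=e(\lambda)\le1$ and $N=\lceil n/\kappa\rceil$. By passing to subsequences, assume that $\epsilon\sqrt n\to c\in[0,\infty]$ and $|\theta|\min(\sqrt n,n\epsilon)\to\ell\in[0,\infty]$.

**Case 1: $\ell=0$.** Along a further subsequence, $\sqrt n\,\theta\to0$ or $n\epsilon\theta\to0$. In the first case, the null and alternative merge in total variation. In the second, they can be coupled with $\epsilon\,Ed\to0$, and Lemma A.1(a) applies. Either way $\beta_n^P\to\alpha$, which the constant test attains.

**Case 2: $\ell=\infty$.** Choose $t_N$ with $\sqrt N+1/\epsilon\ll t_N\ll N|\theta|$, and use the private rank test $L(\epsilon(\|W\|-t_N)/2)$. By (A.1) and the Dvoretzky–Kiefer–Wolfowitz inequality, $E\|W\|=O(\sqrt N)$ under the null, uniformly over splits. So the size tends to zero. Under the alternative, (2.1) gives $\|W\|\ge\frac12c_0\lambda_1\lambda_2N|\theta|-O_P(\sqrt N)$. So the power tends to one.

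**Case 3: $0<\ell<\infty$ and $c<\infty$.** Since $\theta\to0$, Condition 2 holds, and $n\epsilon\theta$ is bounded. The parametric class is closed under rescaling the data. Hence it contains tests $\phi_n$ with power $\beta^P_n-o(1)$ at $(t\theta,-(1-t)\theta)$. Apply Theorem 3.1 with $N_1=\lfloor\lambda N\rfloor$. The split $\lfloor nN_1/N\rfloor$ differs from $\lfloor\lambda n\rfloor$ by $O(1)$, which changes the power by $O(\epsilon)$. Let $\eta\to0$.

**Case 4: $0<\ell<\infty$ and $c=\infty$.** We may assume $\sqrt n\,\theta\to x\ne0$. By (C4) and the Neyman–Pearson lemma against the null $(\lambda\theta,\lambda\theta)$,
$$\limsup\beta_n^P\le\Phi\big(\Phi^{-1}(\alpha)+|x|\sqrt{\lambda_1\lambda_2}\,\|h\|_2\big).$$
Use the budget $\epsilon'=M/\sqrt N$, which is eventually smaller than $\epsilon$. For a nonconstant polynomial $g$ with $|g-\int g|\le1/2$, take
$$T=\epsilon'U(g)+M\sqrt{\lambda_1\lambda_2\operatorname{Var}(g)}\,\{\Phi^{-1}(\alpha)-\eta\}.$$
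For large $M$, Lemmas A.2 and A.3 verify both conditions of Lemma A.4. As $M\to\infty$, the limiting power of the guarded test tends to
$$\Phi\Big(\Phi^{-1}(\alpha)-\eta+x\sqrt{\lambda_1\lambda_2/\kappa}\;\frac{\int gh}{\sqrt{\operatorname{Var}(g)}}\Big).$$
Let $\eta\to0$, and let the correlation of $g$ with $xh$ tend to one. Since $\kappa\le1$, this proves part 1.

For part 2 we need families with prescribed scores.

**Lemma A.6.** Let $k\ne0$ be a nondecreasing step function on $[0,1]$ with $\int k=0$. Some symmetric $F_0$ satisfies Condition 1 with $h(u)=k(|2u-1|)$. It is unimodal if $k\ge-1$.

*Proof.* The function $G(v)=\int_v^1k$ is Lipschitz, positive on $(0,1)$ and zero at the endpoints. So the solution of $J'=G(J)$ with $J(0)=1/2$ is a distribution function with positive density, and $-J''/J'=k(J)$ almost everywhere. By (C4), its location family is differentiable in quadratic mean.

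Let $F_0$ be the law of $\pm e^R$, with $R\sim J$ and an independent fair sign. Then $|2F_0(x)-1|=J(\log|x|)$, which gives $h$. The derivative of the log density with respect to $\log|x|$ is $-1-k(J(\log|x|))$, which gives unimodality. ∎

*Part 2.* For $0<\eta<\lambda$, let $k$ take the values
$$-\frac\lambda\eta,\qquad-\frac{1-2\lambda}{1-2\eta},\qquad\frac{1-\lambda}\eta$$
on $(0,\eta)$, $(\eta,1-\eta)$ and $(1-\eta,1)$, respectively. For the family in Lemma A.6, $\Gamma(\eta)=1-\lambda$ and $\Gamma(1-\eta)=\lambda$, and $\Gamma$ is affine between these points. Taking $p=\eta$ gives $\gamma_P\ge\lambda(1-\lambda)$. On the other hand, as $\eta\to0$,
$$\gamma_R=\lambda\Gamma(\lambda)\to\lambda\{\lambda^2+(1-\lambda)^2\}.$$
Given $\kappa>e(\lambda)$, we can therefore fix $\eta$ with $\gamma_R/\kappa<\gamma_P$. Multiplying $k$ by $\eta/\lambda$ preserves this inequality and makes $F_0$ unimodal.

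Take $\epsilon=n^{-3/4}$ and $\theta=n^{-1/4}$. Theorem 3.3 gives
$$\lim\beta^D_{\lceil n/\kappa\rceil}=L\big(L^{-1}(\alpha)+\gamma_R/\kappa\big)<L\big(L^{-1}(\alpha)+\gamma_P\big)=\lim\beta_n^P.\qquad∎$$

## Appendix B. Proofs concerning public group sizes

*Proof of Theorem 5.1, part 1.* Define $\bar\phi$ only on tables with the public row sums. Two such tables at $\frac12\ell_1$ distance $d$ are joined by $d$ moves within rows, so the extension $\Lambda$ exists as before. In Appendix A.3, the inequality $\kappa a\le1$ was used only for label changes. Hence that proof applies at the public splits with $\kappa=1/\rho(\lambda)$ and a minimizing $t$. The four cases of Appendix A.6 then apply unchanged.

*Part 3.* For $\lambda=1/2$, we have $C\equiv1$ and $V(1/2)=1$, so $\rho=1$. Otherwise put $r=(1-\lambda)/\lambda>1$ and $t=1-\lambda v$ with $v\in[0,1]$. Then
$$V=1+\frac{(1-v)^2}r,\qquad C=1+\frac{r-1}{r+1}\,v .$$
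The minimum of their maximum occurs at their unique crossing, which is interior. So $\rho=1+y^2$, where $y>0$ solves
$$y\sqrt r+y^2\,\frac{r+1}{r-1}=1 .$$
This solution tends to zero as $r\to1$ or $r\to\infty$. At its maximum, implicit differentiation gives $y=(r-1)^2/(4\sqrt r)$. Substitution yields $(r+1)(r^3+r^2-9r-1)=0$, and the formula follows.

*Part 2.* Let $t$ be the crossing point, so that $V(t)=C(t)=\rho$. Put
$$\nu=\frac{t-(1-\lambda)}{1-2\lambda}>0,\qquad I=\frac{\lambda_1\lambda_2}2+\lambda\nu .$$
Then $\lambda_1(t+\nu)=\lambda_2(1-t+\nu)$. Averaging the two sides with weights $t$ and $1-t$ gives
$$\lambda(t+\nu)=\lambda_1\lambda_2V(t)+\lambda\nu C(t)=\rho(\lambda_1\lambda_2+\lambda\nu).\tag{B.1}$$
Since $1/\kappa<\rho$, we can fix a small $\eta>0$ and a number $I'$ with
$$I/\kappa<I'<\rho I-4\eta .$$

Define
$$k_0(v)=\frac{\operatorname{sign}(v-\frac12)}{\sqrt{1-2\eta}}\,\mathbf 1\{\eta<v<1-\eta\},\qquad k_1(v)=\frac{\mathbf 1\{v>1-\eta\}-\mathbf 1\{v<\eta\}}\eta,$$
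and let $h_j(u)=k_j(|2u-1|)$. These functions have mean zero and disjoint supports, with $\|h_0\|_2=1$, $\|h_1\|_1=2$ and $\|h_1\|_2^2=2/\eta$. For small $\eta$, Lemma A.6 provides a family with score $h=h_0+\nu h_1/4$. For a large constant $x$, take
$$\theta=x/\sqrt n,\qquad\epsilon=4x/\sqrt n,\qquad\alpha=e^{-x^2I'}.$$

*A powerful parametric test.* Apply Lemma A.5 with
$$g_1=\tfrac12+\tfrac t4h_0+\tfrac\eta2h_1,\qquad g_2=\tfrac12-\tfrac{1-t}4h_0-\tfrac\eta2h_1 .$$
Both take values in $[0,1]$ and have mean $1/2$. Also $\int g_1h=(t+\nu)/4$ and $\int g_2h=-(1-t+\nu)/4$, so the hypotheses hold. The resulting tests remain admissible when the split is public. With $c=4x$ and $\tau=4x^2$, (B.1) gives
$$\sigma^2=x^2(\lambda_1\lambda_2\rho+8\eta),\qquad\Delta=x^2\rho(\lambda_1\lambda_2+\lambda\nu).$$
Take $z=\sigma^2/2+x^2I'$. Since $L(y)\le e^y$, we have $E\,L(\sigma Z-z)\le\alpha$. Moreover $\Delta-z=x^2(\rho I-4\eta-I')$, while $\sigma=O(x)$. Hence $\liminf_n\beta^P_n\to1$ as $x\to\infty$.

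*No distribution-free test is powerful.* We pass from a null to the alternative in two steps, using privacy for one and the likelihood ratio for the other, as in Canonne et al. (2019). Let $N=\lceil n/\kappa\rceil$. On the scale $u=F_0(\cdot)$, consider the following pairs of densities:
$$\text{null: }(q,\,q),\qquad\text{intermediate: }(q+\theta\nu h_1/4,\ q),\qquad\text{alternative: }(p_\theta,\,1),$$
where $q=1+\lambda\theta h_0$.

The first two can be coupled with $d\sim\operatorname{Binomial}(\lfloor\lambda N\rfloor,\theta\nu/4)$. Thus $\epsilon d\to x^2\lambda\nu/\kappa$ in probability. Privacy changes a rejection probability by a factor of at most $e^{\epsilon d}$. So a distribution-free test rejects under the intermediate law with probability at most $\alpha e^{x^2\lambda\nu/\kappa}+o(1)$.

The scores of the alternative and intermediate laws differ by $\lambda_2h_0$ in group 1 and by $-\lambda_1h_0$ in group 2. By (C4), their log likelihood ratio converges under the alternative to $\mathcal N(\mu^2/2,\mu^2)$, where $\mu^2=x^2\lambda_1\lambda_2/\kappa$.

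Put $D=x^2(I'-I/\kappa)/2$, and split according to whether this log likelihood ratio exceeds $\mu^2/2+D$. This gives
$$\limsup_n\beta^D_N\le\alpha e^{x^2\lambda\nu/\kappa+\mu^2/2+D}+1-\Phi(D/\mu)=e^{-D}+1-\Phi(D/\mu).$$
The right side tends to zero as $x\to\infty$. ∎

## Appendix C. Auxiliary results

**(C1)** A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934).

**(C2)** The operator $\Pi$ is positive and preserves constants and integrals. For $1\le q<\infty$ and $g\in L^q[0,1]$, we have $\Pi g\to g$ in $L^q$ as $K\to\infty$ (Derriennic, 1981).

**(C3)** Weak convergence in Euclidean space implies convergence of expectations uniformly over any uniformly bounded, uniformly Lipschitz class of functions.

**(C4)** A location family with an absolutely continuous density and finite Fisher information is differentiable in quadratic mean. Next, consider two independent samples with proportions $\lambda_j$ and total size $N$. Let two models follow quadratic-mean differentiable paths through the same law, with group scores $h_j$ and $h_j'$, and let $\sqrt N\theta\to x$. Put $\mu^2=x^2\sum_j\lambda_j\|h_j-h'_j\|_2^2$. The log likelihood ratio of the first model to the second converges to $\mathcal N(\mu^2/2,\mu^2)$ under the first and to $\mathcal N(-\mu^2/2,\mu^2)$ under the second. This is local asymptotic normality combined with Le Cam's third lemma (Lehmann and Romano, 2005, Chapter 12).
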